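\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\emp}{\widehat{\mathbb{E}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ex}{\mathcal{E}}
\newcommand{\hf}{\widehat{f}}
\newcommand{\hg}{\widehat{g}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\st}{\mathrm{star}}
\newcommand{\spn}{\mathrm{span}}

\title{Aggregation with Square Loss: Sharp Lower Isometry Thresholds\\ for Offset Rademacher Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liang, Rakhlin and Sridharan bounded the excess loss of the Star estimator by offset Rademacher complexity, provided that the sample underestimates second moments by a fraction of at most $\eta=1/72$. We show that such a bound holds for every $\eta<1/10$ and for no $\eta>1/10$. Beyond this point, the estimator has constant excess loss on a subgaussian class with bounded noise and offset complexity $O(1/n)$. The example comes from a general converse to the offset method, which turns a violation of its geometric inequality into a light-tailed regression problem. The converse gives the sharp threshold $(k-1)/(2k)$ for least squares rules that mix $k$ functions. No least squares rule passes $1/2$, although a hold-out estimator stays consistent for all $\eta<1$. Without moment assumptions on the class, we find the minimax rate of $k$-sparse aggregation on both sides of the threshold and in the critical window.
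\end{abstract}

\section{Introduction}

A bound on excess loss in regression rests on two comparisons between the sample and the population. One concerns the correlation of the noise with the class, and the other concerns squared distances within the class. For convex classes, Mendelson \cite{M15} showed that the second comparison may be crude. It is enough that the sample retains some fixed fraction $1-\eta$ of each squared distance, and the small ball condition provides this.

Liang, Rakhlin and Sridharan \cite{LRS} treated non-convex classes through Audibert's Star estimator \cite{A07}. They proved that it obeys a Pythagorean inequality with constant $1/18$, and deduced that its excess loss is controlled by an offset Rademacher process. Their theorem requires $\eta=1/72$. A footnote records that the first version assumed only the small ball condition, which proved too weak for the argument. This leaves open whether the restriction belongs to the proof or to the estimator.

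Later work has concentrated on sufficient conditions. Vijaykumar \cite{V21} extended the inequality to other losses, by an argument that gives $1/9$ for square loss. Kanade, Rebeschini and Va\v{s}kevi\v{c}ius \cite{KRV} named it the offset condition and derived exponential tail bounds from it for bounded problems. Mendelson's procedures for heavy-tailed non-convex classes \cite{M17,M19} also use an almost isometric lower bound, and \cite{M19} points out that the small ball condition does not supply one. A recent lower bound for the Star estimator \cite{HRW} rules out exponential universal rates, but it is compatible with the offset bound. We know of no earlier example in which that bound fails for a subgaussian class satisfying a lower isometry bound.

The obstruction can be seen on three points. Place the response at the center of the unit circle, and place $x_1,x_2,x_3$ on the circle at angles $-\varphi,0,\varphi$. With ties suitably broken, the Star estimator selects $x_2$ and then moves to $x=(x_2+x_3)/2$. For $s=\sin(\varphi/2)$,
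\begin{equation}\label{eq:circle}
|x_1|^2-|x|^2=s^2,\qquad |x-x_1|^2=s^2(9-8s^2).
\end{equation}
Suppose that $x_1$ is optimal in the population, and that the true squared distances from $x_1$ are $1+c$ times the observed ones. For $c>1/9$ and small $\varphi$, the unobserved loss exceeds the observed gain. The difficulty is to hide this much loss when all functions have light tails. We do so by adding a linear space that interpolates the data on a small region and has almost no effect elsewhere.

Our results are as follows. A Pythagorean inequality with constant $c$ gives an offset bound for all $\eta<c/(1+c)$ (Theorem~\ref{thm:upper}). Our main result, Theorem~\ref{thm:converse}, is a converse for subgaussian classes. Together they show that the threshold is $1/10$ for the Star estimator and $(k-1)/(2k)$ for the best least squares rule that mixes $k$ functions. In particular, the small ball version of the theorem in \cite{LRS} is false. With light tails the failure lies in the procedure, since a hold-out estimator is consistent for all $\eta<1$ (Theorem~\ref{thm:holdout}). With heavier tails, $(k-1)/(2k)$ is the threshold for all $k$-sparse estimators, and Theorem~\ref{thm:minimax} gives the minimax rate throughout the transition.

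\section{Problem Description and the Estimators}

We observe $n$ independent copies of $(X,Y)$. Given a class $\F$, let $f^*$ minimize $\E(f(X)-Y)^2$ over $\F$, and write
\[
\xi=Y-f^*(X),\qquad \ex(g)=\E(g-Y)^2-\E(f^*-Y)^2 .
\]
Let $\emp$ be the empirical mean, $\|h\|_n^2=\emp h^2$ and $L_n(f)=\|f-Y\|_n^2$. The Euclidean norm is $|\cdot|$. We assume that all variables are square integrable and that minimizers exist, and we leave measurability aside.

A class $\G$ satisfies the \emph{lower isometry bound} with parameters $(\eta,\delta)$ if, with probability at least $1-\delta$,
\[
\|h\|_n^2\ge(1-\eta)\E h^2\quad\text{for all }h\in\G .
\]
With independent random signs $\epsilon_i$, the supremum of the offset process is
\[
W(\G,\kappa)=\sup_{h\in\G}\frac1n\sum_{i=1}^n\left[\epsilon_i\xi_ih(X_i)-\kappa h(X_i)^2\right].
\]

The \emph{Star estimator} takes a minimizer $\hg$ of $L_n$ over $\F$, and returns a minimizer $\hf$ of $L_n$ over the segments joining $\hg$ to elements of $\F$. Thus $\hf-f^*$ lies in $\cH=\F-f^*+\st(\F-\F)$, where $\st(\G)=\{\lambda h:h\in\G,\ \lambda\in[0,1]\}$. Theorem~4 of \cite{LRS} states that, for an absolute constant $\kappa$,
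\begin{equation}\label{eq:lrs}
\P(\ex(\hf)>4u)\le4\delta+4\P(W(\cH,\kappa)>u).
\end{equation}
Its hypotheses are the lower isometry bound on $\cH$ with $\eta=1/72$, together with $n\gtrsim A$ and $u\gtrsim\sqrt{A\,\E\xi^4}/n$, where $A=\sup_{h\in\cH}\E h^4/(\E h^2)^2$.

We also use the \emph{$k$-average estimator} with parameter $s\in[0,1]$. It minimizes
\begin{equation}\label{eq:kavg}
\frac1k\sum_{i=1}^kL_n(f_i)-\frac{(1-s)k}{k+1}\,v,\qquad\text{where}\quad \bar f=\frac1k\sum_{i=1}^kf_i,\quad v=\frac1k\sum_{i=1}^k\|f_i-\bar f\|_n^2,
\end{equation}
over $(f_1,\dots,f_k)\in\F^k$, and returns $\bar f$. This is $Q$-aggregation \cite{DRZ} with weights restricted to multiples of $1/k$. Other sparse aggregates appear in \cite{DRZ,GL,KRV}. Set
\[
c_k=\frac{k-1}{k+1},\qquad \eta_k=\frac{c_k}{1+c_k}=\frac{k-1}{2k},\qquad c_\infty=1,\qquad\eta_\infty=\frac12 .
\]

Our light-tailed examples have the form $\F=\{f_1,\dots,f_N\}+V$, where $V$ is a finite-dimensional linear space. Let $\widetilde f_i$ be the least squares fit in $f_i+V$, and let $\hG$ be the Gram matrix of the residuals, $\hG_{il}=\emp(\widetilde f_i-Y)(\widetilde f_l-Y)$.

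\begin{definition}
An estimator is a \emph{least squares rule} if, on such a class, it returns $\sum_iw_i\widetilde f_i$ whenever the fits are unique, with weights $w=\Psi(\hG)$ that sum to one. The map $\Psi$ may be randomized and may depend on $n$, but it receives no other information about the class or the data. The rule is \emph{$k$-sparse} if at most $k$ weights are nonzero. The value $k=\infty$ imposes no restriction.
\end{definition}

The Star estimator, the $k$-average estimator, $Q$-aggregation, and empirical risk minimization over $\F$ or its convex hull are all least squares rules. To see this, split each residual into its empirical projection on $V$ and the orthogonal part. The projections can be chosen freely, and each objective is minimized by setting them to zero.

\section{Sharp Geometric Inequalities}

We say that $\hf$ satisfies the \emph{geometric inequality} with constant $c$ if
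\begin{equation}\label{eq:geo}
L_n(h)-L_n(\hf)\ge c\,\|h-\hf\|_n^2\quad\text{for all }h\in\F .
\end{equation}
Part (i) of the next lemma follows \cite[Proposition 4]{V21}.

\begin{lemma}\label{lem:geo}
(i) The Star estimator satisfies \eqref{eq:geo} with $c=1/9$.

(ii) The $k$-average estimator satisfies, for all $h\in\F$,
\[
L_n(h)-L_n(\bar f)\ge(1-s)c_k\|h-\bar f\|_n^2+sv .
\]
\end{lemma}

\begin{proof}
(i) If $q$ is the projection of $Y$ on a segment and $z$ lies on that segment, then $\|z-q\|_n^2\le L_n(z)-L_n(q)$. Let $q$ be the projection on $[\hg,h]$. We have $L_n(\hf)\le L_n(q)$ and $L_n(\hg)\le L_n(h)$, and $\hf$ is the projection on a segment containing $\hg$. Hence each of $\|h-q\|_n^2$, $\|q-\hg\|_n^2$ and $\|\hg-\hf\|_n^2$ is at most $L_n(h)-L_n(\hf)$. Now apply the triangle inequality.

(ii) Put $d=\|h-\bar f\|_n$, and recall the identities
\[
v=\frac1{k^2}\sum_{i<l}\|f_i-f_l\|_n^2,\qquad \frac1k\sum_i\|h-f_i\|_n^2=d^2+v,\qquad \frac1k\sum_iL_n(f_i)=L_n(\bar f)+v .
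\]
Replace a uniformly chosen $f_i$ by $h$. On average, the first term of \eqref{eq:kavg} changes by $(L_n(h)-L_n(\bar f)-v)/k$, and $v$ changes by $((k-1)d^2-(k+1)v)/k^2$. The objective cannot decrease, so
\[
L_n(h)-L_n(\bar f)-v\ge(1-s)(c_kd^2-v).\qedhere
\]
\end{proof}

The constants $1/9$ and $c_k$ are optimal, and we need this fact in a robust form. Let $x_1,\dots,x_N$ be vectors with Gram matrix $G$. For weights $w$ summing to one, put $x_w=\sum_iw_ix_i$ and define the \emph{deficit}
\[
D_c(G,w,j)=|x_w|^2-|x_j|^2+c\,|x_w-x_j|^2 .
\]
Inequality \eqref{eq:geo} says that no deficit is positive. Call $j$ a \emph{$c$-contender} of $G$ if $D_c(G,e_i,j)>0$ for all $i\ne j$. In words, $x_j$ becomes the unique best point once every point is charged $c$ times its squared distance from $x_j$.

\begin{lemma}\label{lem:sharp}
(i) For $c>1/9$ there is a positive definite $3\times3$ matrix $G$ such that the Star weights $\Psi$ are continuous at $G$, the index $1$ is a $c$-contender, and $D_c(G,\Psi(G),1)>0$.

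(ii) Let $1\le k\le\infty$ and $c>c_k$. There are $N$ and $b>0$ such that every index is a $c$-contender of the identity matrix $I_N$, and every $k$-sparse $w$ summing to one has $D_c(I_N,w,j)\ge2b$ for at least $0.995N$ indices $j$.
\end{lemma}

\begin{proof}
(i) Take the points of \eqref{eq:circle}, with $\varphi>0$ so small that $c(9-8s^2)>1$. Then $1$ is a $c$-contender, and $w=(0,\frac12,\frac12)$ has positive deficit at $1$. Multiply $x_2$ by $1-2t$ and $x_3$ by $1-t$, for small $t>0$. The first step now selects $x_2$. The line through two points at radii $p,q$ and angle $\varphi$ has distance
\[
\sin\varphi\,\big(p^{-2}+q^{-2}-2\cos\varphi/(pq)\big)^{-1/2}
\]
from the origin. This is strictly increasing in $q$ near $p=q=1$. The second step therefore strictly prefers $[x_2,x_3]$ to $[x_2,x_1]$, and its weights tend to $w$ as $t\to0$. All comparisons are strict, so the weights are continuous near this Gram matrix. Adding a small multiple of $I_3$ gives $G$.

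(ii) We have $D_c(I_N,e_i,j)=2c>0$ for $i\ne j$, and
\[
D_c(I_N,w,j)=(1+c)|w|^2+c-1-2cw_j .
\]
Let $3b=(1+c)/k+c-1$, which is positive. Choose $t\in(0,1)$ with $2ct\le b$, and take $N\ge200/t^2$. All but at most $t^{-2}$ indices satisfy $2|w_j|\le2t|w|\le t(1+|w|^2)$. Since $|w|^2\ge1/k$, the deficit at these indices is at least $3b-2ct\ge2b$.
\end{proof}

\section{Symmetrization Below the Threshold}

The upper bound follows the method of \cite{LRS}. We symmetrize inside a convex function, as in \cite{KRV}. This replaces the tail probability in \eqref{eq:lrs} by an integrated tail and removes the fourth moment conditions.

\begin{theorem}\label{thm:upper}
Suppose that $\hf$ satisfies \eqref{eq:geo} and that $\hf-f^*$ takes values in a class $\G$ containing $0$. Suppose that $\G$ satisfies the lower isometry bound with parameters $(\eta,\delta)$, where $\eta<c/(1+c)$. Put $\kappa=((1+c)(1-\eta)-1)/4$. Then for all $u>0$,
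\[
\P(\ex(\hf)>8u)\le\delta+\frac{\E(W(\G,\kappa)-u)_+}{u}.
\]
\end{theorem}

The proof is in the appendix. With $\G=\cH$, the theorem covers the Star estimator for all $\eta<1/10$. With $\G$ the set of $k$-fold averages from $\F-f^*$, it covers the $k$-average estimator ($s=0$) for all $\eta<\eta_k$. For $k=2$ this set is contained in $\cH/2$, so lower isometry on $\cH$ with any $\eta<1/4$ is enough.

\section{A Converse for Subgaussian Classes}

Our examples will satisfy stronger conditions than \eqref{eq:lrs} requires, apart from the value of $\eta$.

\begin{definition}
A problem $(\F,X,Y)$ is \emph{$(K,\eta)$-regular} at sample size $n$ if:
\begin{enumerate}
\item[(a)] $|\xi|\le K$, and $\|h\|_{L_q}\le K\sqrt q\,\|h\|_{L_2}$ for all $q\ge2$ and $h\in\spn(\F)$;
\item[(b)] $\spn(\F)$ satisfies the lower isometry bound with parameters $(\eta,e^{-n/K})$ at every sample size $m\ge n$;
\item[(c)] $\E W(\spn(\F),\kappa)\le K/(\kappa n)$ for all $\kappa>0$.
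\end{enumerate}
An estimator \emph{fails at $\eta$} if there are $K,b>0$ such that, for every large $n$, some $(K,\eta)$-regular problem has $\P(\ex(\hf)\ge b)\ge0.99$.
\end{definition}

Condition (a) bounds $A$ and implies the small ball condition. An estimator that fails at $\eta$ satisfies no bound of the form \eqref{eq:lrs} for that $\eta$, even with constants depending on $K$. Its excess loss exceeds the offset complexity by a factor of order $n$.

\begin{theorem}\label{thm:converse}
Let $G$ be a positive definite $N\times N$ matrix, let $\eta\in(0,1)$ and $0<c<\eta/(1-\eta)$, and let $\varepsilon>0$. There are a constant $K$ and a probability law $\nu$, supported within distance $\varepsilon$ of $G$, with the following property. For every $c$-contender $j$ and every large $n$, there is a randomly chosen problem with $\F=\{f_1,\dots,f_N\}+V$ such that:
\begin{enumerate}
\item[(i)] every realization is $(K,\eta)$-regular and has $f^*=f_j$;
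\item[(ii)] $\ex(\sum_iw_i\widetilde f_i)\ge D_c(G,w,j)-\varepsilon$ for every sample and all $w$ summing to one;
\item[(iii)] the law of $\hG$, over the choice of problem and sample, is within $\varepsilon$ of $\nu$ in total variation.
\end{enumerate}
\end{theorem}

Thus the deficit becomes excess loss. Since $\nu$ does not depend on $j$, a least squares rule cannot tell which deficit it will be charged.

\begin{proof}
We may decrease $\varepsilon$ so that $\varepsilon<D_c(G,e_i,j)$ for all contenders $j$ and all $i\ne j$. Fix $c'$ with $c<c'<\eta/(1-\eta)$. We will choose a small $r>0$, then a small $\gamma>0$, and then take $n$ large. Constants denoted by $C$ depend only on $G$ and $c'$.

\emph{Construction.} Let $S_0=G^{1/2}$, and draw $S$ uniformly from the ball of radius $r$ around $S_0$ in $\R^{N\times N}$. For small $r$, all these matrices are invertible with uniformly bounded inverses. Let $\nu$ be the law of $S^\top S$. It is supported within $\varepsilon$ of $G$ for small $r$.

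Put $p=\gamma^3$ and $d=\lfloor\gamma n\rfloor$. The covariate $X=(T,I,U)$ has independent components. Here $I$ is uniform on $\{1,\dots,N\}$ and $U\sim N(0,I_d)$. The law of $T$, the functions $f_i$, the space $V=\{v_\theta:\theta\in\R^d\}$ and the response are given by
\[
\begin{array}{c|c|c|c|c}
T&\text{probability}&f_i(X)&v_\theta(X)&Y\\\hline
0&1/2&\sqrt{2N}\,S_{Ii}&0&0\\
1&p&\sqrt{c'N/p}\,(S_0)_{Ii}&\gamma^{-1}\langle\theta,U\rangle&f_j(X)\\
2&1/2-p&0&\langle\theta,U\rangle&0
\end{array}
\]
Write $f_u=\sum_iu_if_i$. Since $U$ is centered and independent of $(T,I)$,
\begin{align}
\E(f_u+v_\theta)^2&=|Su|^2+c'|S_0u|^2+(\tfrac12+\gamma-p)|\theta|^2,\label{eq:norm}\\
\E(f_w+v_\theta-Y)^2&=|Sw|^2+c'|S_0(w-e_j)|^2+(\tfrac12+\gamma-p)|\theta|^2.\label{eq:risk}
\end{align}

\emph{Excess loss.} Let $u=w-e_j$, so that $|Sw|^2-|Se_j|^2=2\langle Se_j,Su\rangle+|Su|^2$. Replacing $S$ by $S_0$ changes this quantity by at most $Cr(|u|+|u|^2)$. For small $r$, this error is at most $\varepsilon+(c'-c)|S_0u|^2$ for all $u$. Hence \eqref{eq:risk} gives
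\[
\E(f_w+v_\theta-Y)^2-\E(f_j-Y)^2\ge D_c(G,w,j)-\varepsilon\quad\text{for all }\theta .
\]
The right side is positive for $w=e_i$ with $i\ne j$. For $w=e_j$, the risk \eqref{eq:risk} is minimized at $\theta=0$. Thus $f^*=f_j$, and (ii) follows.

\emph{Conditions (a) and (c).} We have $\|f_u+v_\theta\|_{L_q}\le Cp^{-1/2}\sqrt q\,(|u|+|\theta|)$, and \eqref{eq:norm} gives $|u|+|\theta|\le C\|f_u+v_\theta\|_{L_2}$. The noise satisfies $|\xi|\le C$ and vanishes unless $T=0$. This proves (a).

On each of the $N$ cells $\{T=0,I=l\}$, every $h\in\spn(\F)$ is constant. If such a cell contains $n_l\ge1$ sample points, its contribution to the offset process is at most $(\sum\epsilon_i\xi_i)^2/(4\kappa nn_l)$, where the sum runs over those points. The mean of this bound is at most $C/(\kappa n)$. Points with $T\ne0$ contribute nonpositive terms. This proves (c).

\emph{Condition (b).} We use the following fact \cite{DS}. With probability at least $1-2e^{-t^2/2}$, all singular values of an $a\times b$ standard Gaussian matrix with $a\ge b$ are within $\sqrt b+t$ of $\sqrt a$.

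Take a sample of size $m\ge n$. Outside an event of probability exponentially small in $m$, each cell $\{T=0,I=l\}$ has frequency in $[1-\gamma,1+\gamma]/(2N)$, and $\{T=2\}$ has frequency at least $1/2-2\gamma$. Discard the points with $T=1$, and apply the Gaussian bound with $t=\sqrt{\gamma m}$ to those with $T=2$. For all $u$ and $\theta$ we obtain
\[
\|f_u+v_\theta\|_m^2\ge(1-\gamma)|Su|^2+\left(\sqrt{1/2-2\gamma}-2\sqrt\gamma\right)^2|\theta|^2 .
\]
We have $(1-\eta)(1+c')<1$ and $\eta>0$. For small $r$ and $\gamma$, the right side is therefore at least $1-\eta$ times \eqref{eq:norm}. This proves (b) for large $K$ and $n$. On the same event, the least squares fits are unique.

\emph{The Gram matrix.} The vector $\sum_iu_i(\widetilde f_i-Y)$ is the part of $\sum_iu_i(f_i-Y)$ that is empirically orthogonal to $V$. Since $V$ vanishes on $\{T=0\}$,
\begin{equation}\label{eq:gram}
\hG=S^\top\Lambda S+E,\qquad u^\top Eu=\min_\theta\ \emp\Big[\mathbf 1_{T\ne0}\Big(\sum_iu_i(f_i-Y)+v_\theta\Big)^2\Big],
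\end{equation}
where $\Lambda=\mathrm{diag}(2Nn_l/n)$. Neither $\Lambda$ nor $E$ depends on $S$. On the event above, $\|\Lambda-I_N\|\le\gamma$.

We claim that $\|E\|\le C\gamma$ with probability tending to one. Let $U_1$ and $U_2$ be the matrices whose rows are the observed values of $U$ with $T=1$ and $T=2$. For $\gamma\le1/8$, the following hold with probability tending to one: $U_1$ has at most $2pn$ rows, $U_1U_1^\top\succeq(d/4)\,\mathrm{Id}$, and $\|U_2\|\le3\sqrt n$.

Let $z$ be the vector of values of $\sum_iu_i(f_i-Y)$ at the points with $T=1$. Each squared entry is at most $C|u|^2/p$, so $|z|^2\le Cn|u|^2$. Choose
\[
\theta=-\gamma\,U_1^\top(U_1U_1^\top)^{-1}z .
\]
Then $v_\theta$ cancels $z$ exactly, and $|\theta|^2\le4\gamma^2|z|^2/d\le C\gamma|u|^2$. Only the points with $T=2$ remain in \eqref{eq:gram}, and they contribute $|U_2\theta|^2/n\le9|\theta|^2$. This proves the claim.

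Finally, condition on covariates for which these bounds on $\Lambda$ and $E$ hold. The matrix $S$ is independent of the covariates, so it is still uniform on its ball. As $\gamma\to0$ with $r$ fixed, the law of $\Lambda^{1/2}S$ tends to that of $S$ in total variation. Hence the law of $S^\top\Lambda S$ tends to $\nu$. The map $S\mapsto S^\top S$ is a submersion at invertible matrices, so $\nu$ has a density on the symmetric matrices. By continuity of translation in $L_1$, adding $E$ changes $\nu$ by $o(1)$ in total variation. Both estimates are uniform over the admissible $\Lambda$ and $E$. Taking $\gamma$ small and then $n$ large proves (iii).
\end{proof}

\begin{remark}
The space $V$ interpolates on $\{T=1\}$ at little cost in population norm, as in benign overfitting \cite{BLLT}. The fit within each model $f_i+V$ is nearly optimal, but the interpolation erases evidence needed to compare the models. The dimension of $V$ is proportional to $n$, and for one fixed problem the effect disappears as the sample grows. There is no conflict with \cite{M17,M19}, whose guarantees include a further sample size requirement that depends on $K$.
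\end{remark}

\section{Examples}

We now apply the converse to particular rules.

\begin{corollary}\label{cor:main}
(i) Suppose that a least squares rule is given by a deterministic map $\Psi$ that does not depend on $n$. If $\Psi$ is continuous at a positive definite $G$, and $D_c(G,\Psi(G),j)>0$ for some $c>0$ and some $c$-contender $j$, then the rule fails at every $\eta>c/(1+c)$.

(ii) The Star estimator fails at every $\eta>1/10$.

(iii) Every $k$-sparse least squares rule fails at every $\eta>(k-1)/(2k)$. Every least squares rule fails at every $\eta>1/2$.
\end{corollary}

\begin{proof}
(i) Let $3b$ be the deficit. Choose $\varepsilon\le\min\{b,0.005\}$ so small that $D_c(G,\Psi(G'),j)\ge2b$ for all $G'$ within $\varepsilon$ of $G$. By Theorem~\ref{thm:converse}, the probability that $\ex(\hf)\ge b$ is at least $0.99$ on average over the random problem. It is therefore at least $0.99$ for some realization.

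(ii) Choose $c$ with $1/9<c<\eta/(1-\eta)$, and combine (i) with Lemma~\ref{lem:sharp}(i).

(iii) Choose $c$ with $c_k<c<\eta/(1-\eta)$, and take $N$ and $b$ from Lemma~\ref{lem:sharp}(ii). Apply Theorem~\ref{thm:converse} with $G=I_N$ and $\varepsilon=\min\{b,0.005\}$. Let $G'\sim\nu$. Averaging over indices, we find $j$ such that $D_c(I_N,\Psi(G'),j)\ge2b$ with probability at least $0.995$. Use the random problem for this $j$, and conclude as in (i).
\end{proof}

By Theorem~\ref{thm:upper}, the thresholds in (ii) and (iii) cannot be lowered. Among rules that mix two functions, the best threshold is $1/4$, so the Star estimator is not optimal in this respect.

These lower bounds do not extend to all estimators. The next result shows that, under a fourth moment condition, vanishing offset complexity suffices for consistency at every $\eta<1$.

\begin{theorem}\label{thm:holdout}
For every $\eta<1$, $A\ge1$ and $\varepsilon>0$, there are $\rho>0$, $n_0$ and an estimator with values in $\F$ such that the following holds. Suppose that $n\ge n_0$, $|\xi|\le1$ and $\E W(\st(\F-\F),1)\le\rho$. Suppose that $\F-\F$ satisfies $\E h^4\le A(\E h^2)^2$ and the lower isometry bound with parameters $(\eta,\delta)$. Then $\P(\ex(\hf)>\varepsilon)\le2\delta+\varepsilon$.
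\end{theorem}

The estimator keeps a function only if the offset complexity computed with its own residuals is small. The surviving functions turn out to have entropy at most a small multiple of $n$, so a hold-out sample can choose among them. The use of an empirical net followed by a fresh sample is as in \cite{RST}. After rescaling, the theorem applies to regular problems. It asserts only consistency, and we do not prove a bound linear in $\rho$.

\section{Lower Bound on Minimax Excess Loss}

We now drop the moment assumptions on the class and allow arbitrary use of the data. Consider all problems with $|\F|=M$ and $|\xi|\le\sigma$ in which $\mathrm{conv}(\F)-f^*$ satisfies the lower isometry bound with parameters $(\eta,1/n)$. For finite $k$, an estimator must return a combination of at most $k$ elements of $\F$, with weights summing to one. For $k=\infty$ it may return any function. Let $\mathcal R_k$ be the infimum of those $u$ for which some estimator has $\P(\ex(\hf)\le u)\ge3/4$ on every such problem.

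\begin{theorem}\label{thm:minimax}
Let $n$ exceed an absolute constant, let $M\ge n^2$, and put $\tau=\sqrt{(\log M)/n}$. For $13\tau\le\eta\le0.9$ and $1\le k\le\infty$,
\[
\mathcal R_k\asymp\sigma^2\left[\frac{\tau^2}{(\eta_k-\eta)_++\tau}+(\eta-\eta_k)_+\right],
\]
with absolute constants. The lower bound holds even if the law of $X$ is known and lower isometry is also required on $\cH$.
\end{theorem}

Below the threshold, the rate is $\sigma^2\log M/(n(\eta_k-\eta))$. In a window of width $\tau$ around the threshold it is $\sigma^2\sqrt{(\log M)/n}$, and above the window it is $\sigma^2(\eta-\eta_k)$. Since $\eta_1=0$, the classical slow rate for selecting a single function \cite{JRT} appears as the critical case of $k=1$. In the examples, the moment ratio $A$ is at most $300\,n/\log M$. They therefore meet the requirement $n\gtrsim A$ of \eqref{eq:lrs} once $M$ is large.

\appendix
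\section{Proofs}

Define
\[
Z(\G,\kappa)=\sup_{h\in\G}\left\{2(\emp-\E)[\xi h]-2\kappa(\E h^2+\emp h^2)\right\}.
\]

\begin{lemma}\label{lem:sym}
For every convex nondecreasing $\Phi\ge0$, we have $\E\Phi(Z(\G,\kappa))\le\E\Phi(4W(\G,\kappa))$.
\end{lemma}

\begin{proof}
By Jensen's inequality, we may replace $\E$ inside the supremum by the empirical mean of an independent sample. Exchanging the $i$th points of the two samples preserves their joint law and the quadratic term, and it flips the sign of the $i$th linear term. After random exchanges, the supremum is at most $2W+2W'$, where $W$ and $W'$ both have the law of $W(\G,\kappa)$. Finally, $\Phi(2W+2W')\le(\Phi(4W)+\Phi(4W'))/2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
Let $h=\hf-f^*$. Then $\ex(\hf)=\E h^2-2\E\xi h$, while \eqref{eq:geo} at $f^*$ gives $(1+c)\emp h^2\le2\emp\xi h$. Hence
\[
\ex(\hf)\le2(\emp-\E)[\xi h]+\E h^2-(1+c)\emp h^2 .
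\]
On the lower isometry event,
\[
(1+c-2\kappa)\emp h^2\ge\big(1+4\kappa-2\kappa(1-\eta)\big)\E h^2\ge(1+2\kappa)\E h^2 ,
\]
so $\ex(\hf)\le Z(\G,\kappa)$. Apply Markov's inequality and Lemma~\ref{lem:sym} with $\Phi(z)=(z-4u)_+$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:holdout}}]
Put $\lambda=1-\eta$ and hold out the last $m=\lfloor\lambda n/4\rfloor$ observations. In this proof, sums run over the first $n-m$ observations, and $\|x\|^2=\frac1n\sum x_i^2$. We will choose a small $t>0$ depending on $(\eta,A,\varepsilon)$, and then $\rho\le1$ depending on $t$.

\emph{Screening.} Let $\Omega$ be the event that $\|h\|^2\ge(\lambda/2)\E h^2$ for all $h\in\F-\F$. Suppose that some $h$ violates this. By Markov's inequality, with conditional probability at least $1/2$ the held-out points add at most $(\lambda/2)\E h^2$ to $\|h\|_n^2$, and lower isometry then fails. Thus $\P(\Omega^c)\le2\delta$. Define the observable quantity
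\[
R(f)=\E_\epsilon\sup_{h\in\st(\F-\F)}\frac1n\sum\left[\epsilon_i(Y_i-f(X_i))h(X_i)-2h(X_i)^2\right].
\]
In $\E W(\st(\F-\F),1)$, move the expectation over the held-out points and their signs inside the supremum. This can only decrease the value, and it replaces their terms by $-(m/n)\E h^2$. On $\Omega$ this is at least $-\|h\|^2$, and the supremum is always nonnegative. Hence $\E[R(f^*)\mathbf 1_\Omega]\le\rho$. Let
\[
\F'=\Big\{f\in\F:\ \max_{i\le n-m}|Y_i-f(X_i)|\le1,\ \ R(f)\le\sqrt\rho\Big\}.
\]
With probability at least $1-2\delta-\sqrt\rho$, the event $\Omega$ holds and $f^*\in\F'$.

\emph{Entropy of the survivors.} Let $\mathcal V\subseteq[-1,1]^{n-m}$ be the set of residual vectors of $\F'$. For $x,z\in\mathcal V$, the vector $\rho^{1/4}(z-x)$ comes from $\st(\F-\F)$, and $\|z-x\|^2\le4$. The bound on $R$ therefore gives, for each $x\in\mathcal V$,
\[
\E_\epsilon\sup_{z\in\mathcal V}\frac1n\sum\epsilon_ix_iz_i=\E_\epsilon\sup_{z\in\mathcal V}\frac1n\sum\epsilon_ix_i(z_i-x_i)\le9\rho^{1/4}.
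\]
Choose $\beta\in(0,1)$ with $\beta\log(3e/(\beta t))\le t/2$. Build a set $J$ of coordinates, starting from the empty set. While some $x\in\mathcal V$ has more than $\beta n$ coordinates outside $J$ with $|x_i|>t$, add those coordinates to $J$. There are at most $1/\beta$ steps. The contraction principle \cite{LT} says that multiplying the signs by numbers in $[-1,1]$ cannot increase an expected supremum. Applied to each added block, with multipliers $t/x_i$ on the block and $0$ elsewhere, it gives
\[
\E_\epsilon\sup_{z\in\mathcal V}\frac1n\sum_{i\in J}\epsilon_iz_i\le\frac{9\rho^{1/4}}{\beta t}.
\]
Now replace the signs by standard Gaussian variables. Clipping these at a level $\ell$ and using contraction again bounds the expected supremum by $\omega=9\ell\rho^{1/4}/(\beta t)+e^{-\ell^2/2}$. By Sudakov's inequality \cite{LT}, the restriction of $\mathcal V$ to $J$ has a $t$-cover in $\|\cdot\|$ of log-cardinality at most $Cn\omega^2/t^2$, with $C$ absolute. Taking $\ell$ large and then $\rho$ small makes this at most $tn/2$.

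Outside $J$, each vector has at most $\beta n$ entries larger than $t$ in absolute value. Round these toward zero to multiples of $t$, and replace the other entries by zero. There are at most $(3e/(\beta t))^{\beta n}\le e^{tn/2}$ outcomes. Thus $\F'$ splits into at most $e^{tn}$ cells of $\|\cdot\|$-diameter at most $3t$.

\emph{Selection.} Take one function from each cell, and return the one with the smallest hold-out loss. If $\F'$ is empty, return any element of $\F$. Suppose that $\Omega$ holds and $f^*\in\F'$. The representative $g$ of the cell of $f^*$ satisfies $\E(g-f^*)^2\le18t^2/\lambda$, so $\ex(g)\le\varepsilon/3$ for small $t$. Every $f\in\F'$ satisfies $\E(f-f^*)^2\le8/\lambda$, and hence $\E(f-Y)^4\le B:=8+512A/\lambda^2$.

A mean of $m$ i.i.d.\ nonnegative variables with second moment at most $B$ falls $u$ below its expectation with probability at most $e^{-mu^2/(2B)}$. This follows from Chernoff's method and the inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$. The probability that the risk of some representative is underestimated by $\varepsilon/3$ is thus at most $\exp(tn-m\varepsilon^2/(18B))$. This tends to zero if $t\le\lambda\varepsilon^2/(200B)$. By Chebyshev's inequality, the risk of $g$ is overestimated by $\varepsilon/3$ with probability at most $9B/(m\varepsilon^2)$. Outside these events $\ex(\hf)\le\varepsilon$. It remains to take $\sqrt\rho\le\varepsilon/2$ and $n_0$ large.
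\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:minimax}}]
The claimed rate changes by at most a constant factor when $\eta_k$ moves by at most $\tau$. Since $\eta_\infty-\eta_n=1/(2n)\le\tau$, it suffices to prove the upper bound for $k\le n$, and the lower bound for $k\le n$ and for $k=\infty$.

\emph{Upper bound.} Let $c=\eta/(1-\eta)$, and use the $k$-average estimator with $s=\max\{\tau,(c_k-c)/2\}$. Write $h_i=f_i-f^*$ for the selected functions, $\bar h=\bar f-f^*$ and $d=\|\bar h\|_n$. On the lower isometry event, $\E\bar h^2-d^2\le cd^2$. Lemma~\ref{lem:geo}(ii) then gives
\begin{align*}
\ex(\bar f)&\le2(\emp-\E)[\xi\bar h]+cd^2-(1-s)c_kd^2-sv\\
&\le\frac1k\sum_{i=1}^k\left\{2(\emp-\E)[\xi h_i]-s\,\emp h_i^2\right\}+(c-c_k+2s)d^2 .
\end{align*}
The same lemma gives $L_n(\bar f)\le L_n(f^*)\le\sigma^2$, so $d\le2\sigma$. Since $\E h_i^2\le10\,\emp h_i^2$, each term in braces is at most $Z=Z(\F-f^*,\kappa)$ with $\kappa=s/22$.

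The inequality $\cosh x\le e^{x^2/2}$ gives $\E\exp(2\kappa nW(\F-f^*,\kappa)/\sigma^2)\le M$. By Lemma~\ref{lem:sym} and Markov's inequality, $Z\le2\sigma^2\log(10M)/(\kappa n)$ with probability at least $0.9$. Hence, with probability at least $0.9-1/n$,
\[
\ex(\bar f)\lesssim\sigma^2\left[\tau^2/s+(c-c_k+2s)_+\right].
\]
This is the claimed bound, because $c-c_k$ equals $\eta-\eta_k$ times a factor in $[1,20]$.

\emph{Lower bound.} We place part of the second moment on a rare event, a standard device for heavy-tailed designs (see, e.g., \cite{LM}). By scaling, assume $\sigma=2$. Put
\[
a=\tau/10,\qquad p=a^2,\qquad c=\frac{1-13\tau}{1-\eta}-1\in[0,9],\qquad q=\frac{1+c}{k}+c-1 .
\]
Then $q\ge-1$, and direct calculation gives
\begin{equation}\label{eq:q}
q=\frac{2\,(\eta-\eta_k-13\tau(1-\eta_k))}{1-\eta}.
\end{equation}
Let $r=1$ if $q\ge0$, and $r=\min\{1,a/|q|\}$ otherwise. Note that $a\le r\le1$.

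Let $X=(T,\zeta)$, where $T\sim\mathrm{Bernoulli}(p)$ is independent of $\zeta$, which is uniform on $\{\pm1\}^M$. Define
\[
f_i(X)=r\zeta_i\ \text{ if }T=0,\qquad f_i(X)=r\sqrt{c(1-p)/p}\;\zeta_i\ \text{ if }T=1 .
\]
Under $P_j$, the response is a sign with conditional mean $a\zeta_j$ if $T=0$, and it equals $f_j(X)$ if $T=1$. Let $m_j$ be the regression function. In $L_2(P_X)$ it is orthogonal to $f_i$ and $m_i$ for $i\ne j$. With $f_u=\sum_iu_if_i$,
\[
\E f_u^2=(1-p)(1+c)r^2|u|^2,\qquad \E m_j^2=(1-p)(a^2+cr^2),\qquad \E(f_j-m_j)^2=(1-p)(r-a)^2 .
\]
It follows that $f^*=f_j$ and $|\xi|\le2$. Also $\E f_u^4\le(3/p)(\E f_u^2)^2$, which is the stated bound on $A$.

By Hoeffding's inequality, with probability at least $1-2M^{-5/2}\ge1-1/n$, every entry of $\emp[\mathbf 1_{T=0}\zeta\zeta^\top]-(1-p)I_M$ is at most $3\tau$ in absolute value. Every element of $\mathrm{conv}(\F)-f_j$ has the form $f_u$ with $\|u\|_1=2|u_j|\le2|u|$. Elements of $\cH$ have at most four nonzero coefficients, so they also satisfy $\|u\|_1\le2|u|$. For all these functions,
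\[
\|f_u\|_n^2\ge(1-p-12\tau)r^2|u|^2\ge(1-p)(1-13\tau)r^2|u|^2=(1-\eta)\E f_u^2 .
\]
Thus every $P_j$ is admissible.

Let $Q$ be obtained from $P_j$ by multiplying $Y$ by an independent random sign. It does not depend on $j$, and $\mathrm{KL}(P_j\|Q)\le a^2+p\log2\le0.02\tau^2$. Choose $j$ uniformly. By Fano's inequality, any data-dependent list of at most $n$ indices contains $j$ with probability at most
\[
\frac{0.02\log M+\log2}{\log(M/n)}\le\frac12 .
\]

For $k\le n$, take the list to be the support of the weights $w$. If it misses $j$, then $\hf=f_w$ is orthogonal to $m_j$. Since $|w|^2\ge1/k$,
\[
\frac{\ex(\hf)}{1-p}=(1+c)r^2|w|^2+a^2+cr^2-(r-a)^2\ge2ar+qr^2 .
\]
For $k=\infty$, list the indices $i$ with $(\E\hf m_i)^2>\E\hf^2\,\E m_i^2/n$. By Bessel's inequality there are at most $n$ of them. If the list misses $j$, then $\E(\hf-m_j)^2\ge(1-1/n)\E m_j^2$, and so
\[
\frac{\ex(\hf)}{1-p}\ge2ar+qr^2-\frac{a^2+cr^2}{n}\ge\frac32ar+qr^2 .
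\]
Here we used $a^2+cr^2\le10r$, and $na\ge20$ for large $n$.

In both cases, the choice of $r$ shows that for some $j$, with probability at least $1/2$,
\[
\ex(\hf)\ge(1-p)\,(ar/2+q_+).
\]
By \eqref{eq:q}, $-q\le20((\eta_k-\eta)_++13\tau)$, so $ar\gtrsim\tau^2/((\eta_k-\eta)_++\tau)$. This gives the claimed bound when $\eta-\eta_k\le26\tau$. When $\eta-\eta_k>26\tau$, equation \eqref{eq:q} gives $q\ge\eta-\eta_k$, which completes the proof.
\end{proof}

\end{document}
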